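# FIXED POINTS OF MULTIVALUED CONTRACTIONS WITHOUT THE ENDPOINT CONDITION: AN EXPONENTIAL LOWER BOUND AND PLS-COMPLETENESS IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for split null point and multivalued fixed point problems usually assume the endpoint condition. Under it, a residual $\varepsilon$ can be reached in $O(\log(1/\varepsilon))$ rounds in any fixed dimension. We show that without it the cost is exponential in $\log(1/\varepsilon)$, already for one compact-valued nonexpansive mapping of the Euclidean plane into a disc. For Lipschitz constant $k\le1$, every randomized algorithm needs $\Omega((\varepsilon+1-k)^{-1/2})$ evaluations, even if each evaluation returns the whole image set. The promise problem of approximating the fixed point in Nadler's theorem, with $k$ and $\varepsilon$ given in binary, is PLS-complete in the Euclidean plane. No deterministic iteration has linearly convergent residuals for all such nonexpansive mappings. Our examples have nonconvex values. In the plane this is unavoidable, since $O(\log^2(1/\varepsilon))$ evaluations suffice for convex values.

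**Keywords.** Endpoint condition; Multivalued contraction; Oracle complexity; PLS-completeness; Split null point.

## 1. Introduction

Many feasibility problems ask for a point that is both a zero of some monotone operators and a fixed point of some mappings. Let $\mathscr H$ be a Hilbert space, $E$ a uniformly convex smooth Banach space, and $T:\mathscr H\to E$ a nonzero bounded linear operator. Let $A$ and $B$ be maximal monotone operators on $\mathscr H$ and $E$, and let $S_1,S_2,\dots$ be multivalued mappings on $\mathscr H$. The split null point and common fixed point problem is to find a point of

$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\bigcap_{i=1}^\infty Fix(S_i).\tag{1.1}$$

Byrne et al. [2] treated two Hilbert spaces without the mappings $S_i$. In 2021, Wang et al. [18] included finitely many multivalued demicontractive mappings.

In 2023, Zhang and Wang [19] studied (1.1) by means of the inertial scheme

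$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ u_n=J^A_{\phi_n}\big(w_n-\lambda_nT^*J_E(I-Q^B_{\eta_n})Tw_n\big),\\ y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i},\quad v_{n,i}\in S_iu_n,\\ x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nG)y_n.\end{cases}\tag{1.2}$$

Here $J^A$ and $Q^B$ are resolvents, $J_E$ is the duality mapping, $f$ is a contraction, and $G$ is strongly positive. Their strong convergence theorem assumes the *endpoint condition*: $S_ip=\{p\}$ for every $p\in Fix(S_i)$. This hypothesis is common in the subject; see [14] for an earlier attempt to avoid it. It makes every selection of $S_i$ demicontractive, so the analysis is essentially single-valued.

The existence theory needs no such hypothesis. In 1969, Nadler [12] proved that multivalued contractions of complete metric spaces have fixed points. For compact values, his proof is the iteration

$$x_{n+1}=\text{a point of }Sx_n\text{ nearest to }x_n,\tag{1.3}$$

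which takes $O((1-k)^{-1}\log(1/\varepsilon))$ steps when the contraction constant is $k$.

For single-valued mappings of $\mathbb R^d$ one can do much better. Sikorski et al. [15] in 1993 and Huang et al. [9] in 1999 gave ellipsoid algorithms whose cost is polynomial in $d$ and $\log(1/\varepsilon)$, independently of $k$. Haslebacher et al. [6] obtained $O(d^2(\log\frac1\varepsilon+\log\frac1{1-k}))$ evaluations for every $\ell_p$ norm. When the metric is part of the input, Banach's theorem is complete for the class CLS [3], which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ [4]. In 2026, Vlatakis-Gkaragkounis and Xiong [17] studied the complexity of set-valued contractions, together with remetrization theorems for them.

This raises a question. Is the endpoint condition only a convenience of the proofs, or can inertia, adaptive steps or some other device make multivalued mappings as easy as single-valued ones?

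In this paper, we show that no device can, even for the Euclidean metric of the plane. We construct nonexpansive mappings whose fixed points are the ends of a prescribed network of segments. Each segment affects the mapping only in a thin strip around it. This gives a lower bound on evaluations (Theorem 3.4), PLS-completeness of Nadler's theorem (Theorem 3.5), and the failure of linear convergence (Theorem 3.6). Propositions 3.7 and 3.8 give the contrasting upper bounds.

Hiding a path is a classical way to prove lower bounds [7, 16]. Our counting argument is a case of Aaronson's relational adversary method [1], and our planar drawing of a local search problem follows the idea of [4, 8]. The new point is that a path can be hidden in a mapping that is nonexpansive for the Euclidean norm. By [9, 15], this is impossible for single-valued mappings.

## 2. Preliminaries

This section fixes the notation and the models of computation, and records three lemmas.

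The norm of $\mathbb R^d$ is Euclidean. We write $D=\{x\in\mathbb R^2:\|x\|\le2\}$, and $u^\perp$ for the counterclockwise rotation of $u\in\mathbb R^2$ by a right angle. The family $K(X)$ of nonempty compact subsets of a compact set $X$ is complete in the Pompeiu–Hausdorff metric $H$. Put $Fix(S)=\{p:p\in Sp\}$. The *residual* of $x$ is $d(x,Sx)$.

**Definition 2.1.** A mapping $S$ with nonempty closed bounded values is

(i) *$k$-Lipschitz* if $H(Sx,Sx')\le k\|x-x'\|$ for all $x,x'$; it is a *contraction* if $k<1$ and *nonexpansive* if $k=1$;

(ii) *$\kappa$-demicontractive*, where $0\le\kappa<1$, if $Fix(S)\ne\emptyset$ and
$$H(Sx,Sp)^2\le\|x-p\|^2+\kappa\,d(x,Sx)^2\quad\text{for all }x\text{ and all }p\in Fix(S).$$

We denote by $\mathcal S(k)$ the class of $k$-Lipschitz mappings $S:\mathbb R^2\to K(D)$.

**Definition 2.2.** An *algorithm* chooses points $x_1,x_2,\dots$ adaptively and receives the entire set $Sx_j$ after choosing $x_j$. Its memory and computation are unrestricted, and it may be randomized. Let $N(k,\varepsilon)$ be the least $N$ such that some algorithm, for every $S\in\mathcal S(k)$, uses at most $N$ evaluations and returns a point of residual at most $\varepsilon$ with probability at least $2/3$.

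The class PLS [10] consists of the search problems that reduce in polynomial time to the following one: given Boolean circuits for a map $\Pi:\{0,1\}^m\to\{0,1\}^m$ and an integer cost $c$, find $x$ with $c(\Pi x)\ge c(x)$.

**Definition 2.3.** An instance of NADLER consists of rationals $k\in[0,1)$ and $\varepsilon>0$, written in binary, and a Boolean circuit $\Pi:\mathcal G\to\mathcal G$ on a grid $\mathcal G=2^{-m}\mathbb Z^d\cap[-2,2]^d$. Put $\tau=(1-k)\varepsilon/2$. It is promised that some $k$-Lipschitz $S:\mathbb R^d\to K([-2,2]^d)$ satisfies

$$d(\Pi x,Sx)\le\tau,\qquad\|x-\Pi x\|\le d(x,Sx)+\tau\qquad(x\in\mathcal G).\tag{2.1}$$

The task is to find $x\in\mathcal G$ with $\|x-\Pi x\|\le\varepsilon$.

Thus $\Pi$ is a rounded version of (1.3), and a solution has residual at most $3\varepsilon/2$. We call a promise problem *PLS-complete* if it reduces to a problem in PLS, and every problem in PLS reduces to instances that satisfy the promise.

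**Lemma 2.4.** [11, 4] *The following problem, called ITER, is PLS-complete. Given a circuit $\sigma:\{1,\dots,n\}\to\{1,\dots,n\}$, where $n$ is a power of two, $\sigma(i)\ge i$ for all $i$, and $\sigma(1)>1$, find $i$ with $\sigma(i)>i$ and $\sigma(\sigma(i))=\sigma(i)$.*

The usual formulation also accepts any $i$ with $\sigma(i)<i$. Replacing $\sigma(i)$ by $\max\{i,\sigma(i)\}$ gives the form above.

**Lemma 2.5.** [5] *A half-space whose boundary passes through the centroid of a convex body in $\mathbb R^d$ contains at most the fraction $1-1/e$ of its volume.*

Call a pair $(x,y)$ with $y\in Sx$ *regular* if $d(y,Sx')\le\|x-x'\|$ for all $x'$ in some neighborhood of $x$.

**Lemma 2.6.** *If $S:\mathbb R^2\to K(D)$ has closed graph and every pair in the graph is regular, then $S$ is nonexpansive.*

*Proof.* Fix $x,x'$ and $y\in Sx$, and put $x_t=x+t(x'-x)$. The set
$$I=\{t\in[0,1]:d(y,Sx_t)\le t\|x-x'\|\}$$
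contains $0$. It is closed because the graph is closed and $D$ is compact. Let $t=\max I$, and let $y_t\in Sx_t$ be nearest to $y$. If $t<1$, regularity of $(x_t,y_t)$ gives a larger element of $I$. Hence $d(y,Sx')\le\|x-x'\|$. Exchanging $x$ and $x'$ finishes the proof. □

## 3. Main Results

We first construct the mappings and then derive their consequences.

A *network* is a finite set of nondegenerate directed segments in $\mathbb R^2$, called *edges*. Each edge $e$ has a unit direction $u_e$ and a *label* $\lambda_e\in[1,2]$. We require the following.

$(A_1)$ Every edge lies within distance $1/50$ of the origin, and $\|u_e-(1,0)\|\le1/200$.

$(A_2)$ One edge, the *root*, starts at the origin and has direction $(1,0)$ and label $2$. Every other edge starts where some edge ends.

$(A_3)$ If $e'$ starts where $e$ ends, then $\lambda_{e'}\le\lambda_e-200\|u_e-u_{e'}\|$.

Edges may cross. A *sink* is a point where some edge ends and none starts. The first coordinate increases along edges, so sinks exist and every edge can be reached from the root. A sink $w$ is therefore a positive combination of edge directions, which gives

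$$\big\|w/\|w\|-(1,0)\big\|\le1/200.\tag{3.1}$$

**Construction 3.1.** *Fix a network and $0<\rho\le1/5$. Call the four points $(\pm1,0),(0,\pm1)$ hubs. For each hub $q$ and each of the four unit vectors*
$$u=(\pm4q\pm3q^\perp)/5,$$
*place a rotated and translated copy of the network whose root starts at $q$ in direction $u$. From now on, edges and sinks are those of these sixteen copies, with incidences taken within each copy.*

*For an edge $e$ and points $x,y$, put*
$$\alpha_e=\langle y-x,u_e\rangle,\qquad\beta_e=\langle y-x,u_e^\perp\rangle.$$
*Let $Sx$ be the union of the following sets, some of which may be empty:*

$$\begin{aligned}M_q(x)&=\{y\in D:\ \|y-q\|\le\|x-q\|-5\rho\},\\ L_e(x)&=\{y\in e:\ \lambda_e\rho\le\alpha_e\le(\lambda_e+4)\rho,\ |\beta_e|\le200\rho\},\\ Z_e(x)&=\{y=w:\ -10\rho\le\alpha_e\le\lambda_e\rho,\ |\beta_e|\le200\rho\}.\end{aligned}$$

*Here $q$ runs over the hubs and $e$ over the edges. The set $Z_e$ is used only when $e$ ends at a sink $w$.*

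**Theorem 3.2.** *Under $(A_1)$–$(A_3)$, the mapping $S$ belongs to $\mathcal S(1)$. Its fixed points are exactly the sinks, and*

$$d(x,Sx)<\rho\iff\|x-w\|<\rho\ \text{ for some sink }w.\tag{3.2}$$

*Moreover, $L_e(x)$ and $Z_e(x)$ are empty whenever $d(x,e)\ge201\rho$.*

**Remark 3.3.** Think of $x$ as a pursuer and of $y\in Sx$ as an equally fast evader, as in the lion-and-man game. In $M_q$, the evader has a head start in a race to the hub $q$. At the hub he takes a root that points away from the pursuer, and each later turn costs him a little of his lead. If the pursuer strays from the edge, the evader regains a full head start towards another hub. The point $y$ then lies in some $M_{q'}(x)$, so the edge no longer affects $Sx$.

*Proof of Theorem 3.2.* **Step 1.** We verify everything except nonexpansiveness.

The graph of $S$ is a finite union of closed sets, and $Sx\subset D$. Some hub satisfies $\|x-q\|\ge1\ge5\rho$, and then $q\in Sx$. So $Sx\in K(D)$.

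Points of $M_q(x)$ and $L_e(x)$ are at distance at least $\rho$ from $x$. If $e$ ends at a sink $w$ and $\|x-w\|<\rho$, then $w\in Z_e(x)$. This proves (3.2) and identifies $Fix(S)$. Points of $L_e(x)\cup Z_e(x)$ are within $\sqrt{10^2+200^2}\,\rho<201\rho$ of $x$.

By Lemma 2.6, it remains to show that every pair in the graph is regular.

**Step 2.** Call $(x,y)$ *hidden* if $y\in M_q(x)$ for a hub with $\|x-q\|>5\rho$. We show that hidden pairs are regular, and give two tests for being hidden.

For $x'$ near $x$, project $y$ onto the disc with center $q$ and radius $\|x'-q\|-5\rho>0$. The projection lies on $[q,y]\subset D$ and is within $\|x-x'\|$ of $y$. So a hidden pair is regular.

Let $y\in D$ differ from a hub $q'$, and put $g=(q'-y)/\|q'-y\|$. Then
$$\|q'-x\|\ge\langle q'-x,g\rangle=\|q'-y\|+\langle y-x,g\rangle.$$
Hence $(x,y)$ is hidden as soon as $\langle y-x,g\rangle\ge5\rho$. The first test is

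$$y\in e,\quad|\alpha_e|\le10\rho,\quad|\beta_e|\ge150\rho\quad\Longrightarrow\quad(x,y)\text{ is hidden}.\tag{3.3}$$

To prove it, let $q$ be the hub of the copy containing $e$. Choose $\nu=\pm u_e^\perp$ with $\langle y-x,\nu\rangle=|\beta_e|$. By $(A_1)$, $\nu$ is within $1/200$ of a vector $\nu_0=(\pm3q\pm4q^\perp)/5$. One of the hubs $q'=\pm q^\perp$ satisfies $\langle q'-q,\nu_0\rangle\ge1/5$. For this hub,
$$\langle g,\nu\rangle\ge\frac{1/5-\sqrt2/200-1/50}{\sqrt2+1/50}>\frac1{10}.$$
Thus $\langle y-x,g\rangle\ge|\beta_e|/10-|\alpha_e|\ge5\rho$.

The second test concerns an edge $e$ that ends at a sink $y=w$:

$$\alpha_e=-10\rho,\quad|\beta_e|\le200\rho\quad\Longrightarrow\quad(x,w)\text{ is hidden}.\tag{3.4}$$

Here take $q'=q$. By (3.1) and $(A_1)$, we have $\|g+u_e\|\le1/100$. Therefore $\langle w-x,g\rangle\ge10\rho-2.01\rho>5\rho$.

**Step 3.** Let $y\in L_e(x)$ and $|\beta_e|<200\rho$. We show that $(x,y)$ is regular, except possibly in the cases

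(F) $y$ is the end of $e$ and $\alpha_e=\lambda_e\rho$;

(B) $y$ is the start of $e$ and $\alpha_e=(\lambda_e+4)\rho$.

Given $x'$, let $t$ be the number of least absolute value for which $y'=y+tu_e$ satisfies
$$\lambda_e\rho\le\langle y'-x',u_e\rangle\le(\lambda_e+4)\rho.$$
Then $|t|\le\|x-x'\|$. For $x'$ near $x$, the bound on $\beta_e$ persists, so we only need $y'\in e$. This is clear if $y$ is an interior point of $e$. If $y$ is the end and (F) fails, then $t\le0$ for $x'$ near $x$. If $y$ is the start and (B) fails, then $t\ge0$ for $x'$ near $x$. In each case $y'\in L_e(x')$.

**Step 4.** We treat an arbitrary pair $(x,y)$ in the graph that is not hidden.

*Case 1: $y\in M_q(x)$.* Then $\|x-q\|=5\rho$ and $y=q$. For every vector $a$,
$$\max_u\langle a,u\rangle=\tfrac45|\langle a,q\rangle|+\tfrac35|\langle a,q^\perp\rangle|\ge\tfrac35\|a\|,$$
where $u$ runs over the four root directions at $q$. So some root $e$ has $3\rho\le\alpha_e\le5\rho$ and $|\beta_e|\le5\rho$. Since $\lambda_e=2$, Step 3 applies.

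*Case 2: $y=w\in Z_e(x)$.* By (3.3) and (3.4), we have $|\beta_e|<150\rho$ and $\alpha_e>-10\rho$. Hence $w\in Z_e(x')\cup L_e(x')$ for all $x'$ near $x$.

*Case 3: $y\in L_e(x)$.* By (3.3), $|\beta_e|<150\rho$, and so $\|y-x\|<151\rho$. By Step 3, we may assume (F) or (B). If $e$ and $e'$ are consecutive edges, in either order, then $(A_3)$ gives

$$|\alpha_{e'}-\alpha_e|\le|\lambda_{e'}-\lambda_e|\,\rho\le\rho,\qquad|\beta_{e'}|<151\rho.\tag{3.5}$$

Suppose (F) holds. If $y$ is a sink, we are in Case 2. Otherwise some edge $e'$ starts at $y$, with $\lambda_{e'}\le\lambda_e$. By (3.5),
$$\lambda_{e'}\rho\le\alpha_{e'}\le(\lambda_{e'}+2)\rho.$$
So $y\in L_{e'}(x)$, and Step 3 applies to $e'$.

Suppose (B) holds. If $e$ were a root, then $y$ would be a hub at distance at least $6\rho$ from $x$, and the pair would be hidden. So some edge $e'$ ends at $y$, with $\lambda_{e'}\ge\lambda_e$. By (3.5),
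$$(\lambda_{e'}+2)\rho\le\alpha_{e'}\le(\lambda_{e'}+4)\rho,$$
and Step 3 applies to $e'$. Thus every pair is regular. □

**Theorem 3.4.** *Let $0<k\le1$, $0<\varepsilon\le1$ and $\eta=\varepsilon+1-k$. Then*

$$10^{-6}\eta^{-1/2}-2\ \le\ N(k,\varepsilon)\ \le\ \big\lceil5\eta^{-1}\log(4/\varepsilon)\big\rceil.$$

*The lower bound holds already for mappings whose values are unions of at most sixteen convex sets.*

*Proof.* **Step 1.** We define a family of networks.

Let $n\ge2$, and put
$$h=\frac1{100n},\qquad\theta=\frac1{200n},\qquad\rho=\frac{\theta h}{1000}=\frac1{2\cdot10^7n^2}.$$
For $\xi\in\{0,1\}^n$, let
$$g_\xi(t)=\theta\sum_{i=1}^n\xi_i\max\{t-ih,0\}.$$
For $0\le j\le n$, take the graph of $g_\xi$ over $[jh,(j+1)h]$ as an edge, directed to the right, with label $2-j/n$. The slopes lie in $[0,1/200]$, and consecutive slopes differ by at most $\theta$. So $(A_1)$–$(A_3)$ hold. Let $S_\xi$ be the resulting mapping.

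A point is within $201\rho$ of at most four copies, and of at most two edges in each. Each copy has one sink. So $S_\xi x$ is a union of at most $4+4\cdot3=16$ convex sets.

**Step 2.** We bound what one evaluation can reveal.

Let $\xi^i$ be $\xi$ with its $i$th bit changed. Say that $x$ *sees* $(\xi,i)$ if $x$ is within $201\rho$ of one of the sixteen copies of the graph of $g_\xi$ over $[ih,(n+1)h]$. We use three facts.

(a) If $S_\xi x\ne S_{\xi^i}x$, then $x$ sees $(\xi,i)$ or $(\xi^i,i)$.

(b) If $d(x,S_\xi x)<\rho$, then $x$ sees $(\xi,i)$ for every $i$.

(c) For fixed $x$ and $\xi$, there are at most sixteen $i$ such that $x$ sees $(\xi^i,i)$.

Facts (a) and (b) follow from Theorem 3.2. For (c), write $x=(t,z)$ in the coordinates of one copy. If $x$ sees $(\xi^i,i)$ through this copy, there is $t'\ge ih$ with $|t-t'|\le201\rho$ and $|z-g_{\xi^i}(t')|\le201\rho$. Also $|g_{\xi^i}(t')-g_\xi(t')|=\theta(t'-ih)$, and $g_\xi$ is $(1/200)$-Lipschitz. Hence
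$$\big|\,|z-g_\xi(t)|-\theta(t-ih)\,\big|\le204\rho<\theta h/2.$$
At most one integer $i$ satisfies this.

**Step 3.** Suppose that an algorithm with $N$ evaluations finds, for every $\xi$ and with probability at least $2/3$, a point with $d(x,S_\xi x)<\rho$. We prove that

$$N+1\ge n/96.\tag{3.6}$$

Fixing the random choices suitably gives a deterministic algorithm that succeeds for at least two thirds of all $\xi$. The number of unordered pairs $\{\xi,\xi^i\}$ on which both runs succeed is then at least
$$n2^{n-1}-n2^n/3=n2^n/6.$$

Let $X(\xi)$ consist of the queries and the output in the run on $S_\xi$. Put
$$P=\{(\xi,i):\text{ some }x\in X(\xi)\text{ sees }(\xi^i,i)\}.$$
By (c), $|P|\le16(N+1)2^n$.

Consider a pair on which both runs succeed. Let $x$ be the first query at which the answers differ, or the common output if they never differ. Then $x\in X(\xi)\cap X(\xi^i)$. By (a) or (b), one of $(\xi,i)$ and $(\xi^i,i)$ lies in $P$. Hence $|P|\ge n2^n/6$, which gives (3.6).

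**Step 4.** We deduce the two bounds.

Put $n=\lfloor10^{-4}\eta^{-1/2}\rfloor$. If $n<2$, the lower bound is trivial. Otherwise $2\eta<\rho$. The mapping $kS_\xi$ belongs to $\mathcal S(k)$, and $d(x,kS_\xi x)\le\varepsilon$ implies
$$d(x,S_\xi x)\le\varepsilon+2(1-k)<\rho.$$
The lower bound now follows from (3.6).

For the upper bound, apply (1.3) to $\tilde S=(1-\varepsilon/4)S$, starting at $x_0=0$. The Lipschitz constant of $\tilde S$ is at most $1-\eta/5$, so $d(x_j,\tilde Sx_j)\le2(1-\eta/5)^j$. Once this is at most $\varepsilon/2$, we have $d(x_j,Sx_j)\le\varepsilon$. □

The difficulty persists when a program for the mapping is available.

**Theorem 3.5.** *The promise problem NADLER is PLS-complete. It is PLS-hard already for $d=2$, and for contractions whose values are explicitly computable unions of a bounded number of convex sets.*

*Proof.* **Step 1.** We reduce NADLER to local search.

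Put $c(x)=\|x-\Pi x\|$ and $y=\Pi x$. By (2.1),
$$c(y)\le d(y,Sx)+H(Sx,Sy)+\tau\le k\,c(x)+(1-k)\varepsilon.$$
So $c(\Pi x)\ge c(x)$ forces $c(x)\le\varepsilon$. The integer $4^mc(x)^2$ serves as the cost.

**Step 2.** We turn an instance $\sigma$ of ITER into a network.

Call $i$ *active* if $\sigma(i)>i$. In $\mathbb Z^2$, draw the following directed paths, with one edge for each lattice step:

- a trunk from $(0,0)$ to $(n,0)$, in steps $(1,0)$;
- for each active $i$, a diagonal from $(n+1-i,0)$ to $(n+1+i,2i)$, in steps $(1,1)$;
- for each active $i$, a vertical from $(n+1+i,2i)$ to $(n+1+i,\,i+\sigma(i))$, in steps $(0,1)$.

Each diagonal starts at the end of a trunk edge and ends at the start of its vertical. The trunk ends at the start of the diagonal of the active index $1$. The vertical of $i$ ends at an interior lattice point of the diagonal of $\sigma(i)$, if that diagonal is drawn. Otherwise no edge leaves this point. So the sinks correspond exactly to the solutions $i$ of ITER.

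Now put
$$h=\frac1{250n},\qquad\theta=2\arctan\frac1{4000n},\qquad u_j=(\cos j\theta,\sin j\theta),\qquad\rho=\frac1{10^9n^2}.$$
Map the drawing into the plane by $\Phi(a,b)=h(au_0+bu_2)$. The edge directions become $u_0,u_1,u_2$. These are rational unit vectors at mutual distances at most $1/(1000n)$.

Give an edge starting at $\Phi(a,b)$ the label $2-(a+b)/(5n)$. All vertices satisfy $a,b\ge0$ and $a+b\le5n$, and the labels of consecutive edges drop by at least $1/(5n)$. So $(A_1)$–$(A_3)$ hold. Let $S$ be the resulting mapping.

**Step 3.** We show that $Sx$ can be computed in polynomial time for rational $x$.

For all real $a,b$,
$$\|\Phi(a,b)\|\ge h\sin(2\theta)\max\{|a|,|b|\}\ge1000\rho\max\{|a|,|b|\}.$$
Hence a displacement of $201\rho$ changes lattice coordinates by less than $1/4$. In each copy, only boundedly many lattice edges can therefore contribute to $Sx$, and they are found by rounding.

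A diagonal through $(a,b)$ has index $n+1-a+b$, and a vertical has index $a-n-1$. So boundedly many evaluations of $\sigma$ decide which of these edges are present and which end at sinks. The sets $L_e(x)$ and $Z_e(x)$ are then rational segments or points. Each $M_q(x)$ is empty or is the intersection of two explicitly given discs.

**Step 4.** We complete the reduction.

Take $k=1-\rho/4$, $\varepsilon=\rho/4$, and the contraction $kS$. By Step 3, a point of $kSx$ nearest to $x$ is given by boundedly many arithmetic operations, square roots and comparisons. It can be approximated within $\tau$ in polynomial time by a point of a grid of mesh between $\tau/8$ and $\tau/4$. This defines a circuit $\Pi$ of polynomial size that satisfies (2.1) for $kS$. All parameters have $O(\log n)$ bits.

A solution $x$ satisfies
$$d(x,Sx)\le3\varepsilon/2+2(1-k)<\rho.$$
By (3.2), it is within $\rho$ of a sink. Rounding its lattice coordinates in each copy, and testing the results, gives a solution of ITER. Lemma 2.4 finishes the proof. □

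So far the hard mapping has depended on the accuracy. We now defeat a given iteration with a single mapping.

**Theorem 3.6.** *Fix a deterministic algorithm that produces queries $x_1,x_2,\dots$, and positive numbers $c_N=o(N^{-2})$. Then there is $S\in\mathcal S(1)$ such that*
$$\limsup_{N\to\infty}\ \frac1{c_N}\min_{i\le N}d(x_i,Sx_i)=\infty.$$
*In particular, no deterministic algorithm has linearly convergent residuals on every member of $\mathcal S(1)$, even with constants that depend on the mapping.*

*Proof.* **Step 1.** We insert one mapping at the sinks of another.

Call $R\in\mathcal S(1)$ *saturated* if $Rz=D$ whenever $\|z\|\ge5$. Every mapping from Construction 3.1 is saturated. For such an $R$, put $\hat Rz=Rz$ if $\|z\|\le5$. For $\|z\|\ge5$, let $\hat Rz$ be the disc about $0$ of radius $\max\{7-\|z\|,0\}$. Then $\hat R$ is nonexpansive.

Let $S=S_\xi$ be a mapping from the proof of Theorem 3.4, with parameter $\rho$, and put $r=\rho/10$. Define $S\star R$ by replacing each nonempty $Z_e(x)=\{w\}$ with
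$$w+r\hat R\big((x-w)/r\big).$$
This changes $Z_e(x)$ only when $\|x-w\|<7r$.

Pairs in the new piece with $\|x-w\|<\rho$ are regular because $\hat R$ is nonexpansive. For all other pairs, the proof of Theorem 3.2 uses $Z_e$ only where it is unchanged. So $S\star R$ is nonexpansive by Lemma 2.6, and it is saturated. It has four further properties.

(a) $(S\star R)x=Sx$ unless $d(x,Sx)<\rho$.

(b) For $0<t\le1$, we have $d(x,(S\star R)x)<rt$ if and only if $x=w+rz$ for a sink $w$ and a point $z$ with $d(z,Rz)<t$.

(c) If $S$ is known, one value of $S\star R$ requires at most one value of $R$.

(d) $\sup_xH((S\star R)x,(S\star R')x)\le r\sup_zH(Rz,R'z)$.

Properties (a) and (d) are immediate. For (b), the unchanged pieces are at distance at least $\rho$ from $x$, and a residual below $1$ for $R$ or $\hat R$ forces $\|z\|<3$. For (c), the sixteen sinks are more than $\rho$ apart.

**Step 2.** We iterate the insertion.

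Let $S_1,S_2,\dots$ be mappings of the form $S_\xi$, with parameters $n_j,\rho_j,r_j$. Put
$$S^{(j)}=S_1\star(S_2\star(\cdots\star S_j)),\qquad\varepsilon_j=r_1\cdots r_{j-1}\rho_j.$$
By (d), $S^{(j)}$ converges uniformly to some $S\in\mathcal S(1)$. Applying (a) at level $j$ and then (b) at levels $j-1,\dots,1$, we obtain

$$Sx=S^{(j)}x\quad\text{whenever}\quad d(x,S^{(j)}x)\ge\varepsilon_j.\tag{3.7}$$

**Step 3.** We choose the mappings $S_j$.

Suppose $S_1,\dots,S_{j-1}$ are fixed. Put $n_j=200N_j$, so that $\varepsilon_j$ is a fixed multiple of $N_j^{-2}$. Choose $N_j\ge j$ so large that $\varepsilon_j\ge jc_{N_j}$.

For some choice $S_j=S_\xi$, the first $N_j$ queries on $S^{(j)}$ all have residual at least $\varepsilon_j$. Otherwise (b) and (c) would give an algorithm that finds a point with $d(z,S_\xi z)<\rho_j$, for every $\xi$, in $N_j$ evaluations. This contradicts (3.6).

By (3.7), the runs on $S$ and $S^{(j)}$ have the same first $N_j$ queries and answers. Hence $\min_{i\le N_j}d(x_i,Sx_i)\ge jc_{N_j}$ for every $j$. The last assertion follows by taking $c_N=N^{-3}$. □

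For comparison, the endpoint condition makes the whole problem (1.1) easy in fixed dimension. The argument is the classical cutting-plane method, as in [9, 15].

**Proposition 3.7.** *In (1.1), let $\mathscr H=\mathbb R^d$, and let each $S_i$ be $\kappa$-demicontractive and satisfy the endpoint condition. Suppose $\Omega$ contains a point of norm at most a given $R$. Fix $m\ge1$ and $\varepsilon>0$, and put $r=\varepsilon\min\{(1-\kappa)/2,\,1/\|T\|\}$. Then a point with*
$$\|x-J^A_1x\|\le\varepsilon,\qquad\|Tx-Q^B_1Tx\|\le\varepsilon,\qquad\max_{i\le m}d(x,S_ix)\le\varepsilon$$
*can be found in at most $1+3d\log((R+\varepsilon)/r)$ rounds. Each round uses $J_1^A,Q_1^B,T,T^*,J_E$ and $S_1,\dots,S_m$ at most once each.*

*Proof.* Let $p\in\Omega$ with $\|p\|\le R$. Start with the ball of radius $R+\varepsilon$ about $0$, and let $x$ be the centroid of the current body. Choose $v_i\in S_ix$. Monotonicity and demicontractivity with $S_ip=\{p\}$ give

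$$\begin{aligned}\langle x-J_1^Ax,x-p\rangle&\ge\|x-J_1^Ax\|^2,\\ \langle T^*J_E(Tx-Q_1^BTx),x-p\rangle&\ge\|Tx-Q_1^BTx\|^2,\\ \langle x-v_i,x-p\rangle&\ge\tfrac{1-\kappa}2\|x-v_i\|^2.\end{aligned}$$

Stop if all the norms on the right are at most $\varepsilon$. Otherwise we obtain $g\ne0$ with $\langle g,x-p\rangle\ge r\|g\|$. Intersect the body with $\{z:\langle g,z-x\rangle\le0\}$. The ball of radius $r$ about $p$ survives every cut. By Lemma 2.5, the number $j$ of cuts satisfies $(1-1/e)^j(R+\varepsilon)^d\ge r^d$. □

For a single mapping of the plane, convex values can take the place of the endpoint condition.

**Proposition 3.8.** *If $S\in\mathcal S(1)$ has convex values and $0<\varepsilon\le1/2$, then a point of residual at most $\varepsilon$ can be found deterministically with $O(\log^2(1/\varepsilon))$ evaluations.*

*Proof.* Put $F(x)=Sx-x$ and $\delta=\varepsilon/4$. The mapping $F$ is $2$-Lipschitz. Let $l(s,t)$ and $r(s,t)$ be the least and greatest first coordinates of points of $F(s,t)$. Both are nonincreasing in $s$, because $S$ is nonexpansive.

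For fixed $t$, we have $r(-2,t)\ge0\ge r(2,t)$. Bisection therefore finds $s$ and $a\in F(s,t)$ with $|a_1|\le\delta$. Such an element has $a_2\ge0$ when $t=-2$, and $a_2\le0$ when $t=2$.

Next bisect in $t$ according to the sign of $a_2$. After $O(\log^2(1/\varepsilon))$ evaluations, we have $a\in F(s,t)$ and $a'\in F(s',t')$ with
$$|t-t'|\le\delta/2,\qquad|a_1|,|a_1'|\le\delta,\qquad a_2\ge0\ge a_2'.$$
Hence $F(s',t)$ contains some $b$ with $|b_1|\le2\delta$ and $b_2\le\delta$.

For $s''$ between $s$ and $s'$, monotonicity gives $r(s'',t)\ge-2\delta$ and $l(s'',t)\le2\delta$. By convexity, $F(s'',t)$ contains some $c$ with $|c_1|\le2\delta$. Bisect once more, replacing $s$ by the midpoint if $c_2\ge0$, and replacing $s'$ otherwise. Stop when $|s-s'|\le\delta/2$.

Now $F(s,t)$ contains two points with first coordinates in $[-3\delta,3\delta]$. One has second coordinate at least $0$, and the other at most $2\delta$. The segment between them contains a point of norm at most $\sqrt{13}\,\delta<\varepsilon$. □

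**Remark 3.9.** These results compare with earlier work as follows.

(a) Take $A=0$, $B=0$ and $S_i=S$ in (1.1), where $S$ is one of our examples. Then $S$ is $0$-demicontractive, $I-S$ is demiclosed at zero, and $\Omega=Fix(S)\ne\emptyset$. Of the assumptions on the problem in [19, Theorem 3.2], only the endpoint condition fails. Theorem 3.4 and Proposition 3.7 show that this one condition separates polynomial from logarithmic cost in $1/\varepsilon$.

(b) Composing with an orthogonal projection transfers the lower bounds to every Hilbert space of dimension at least two. Polynomial lower bounds for single-valued mappings, such as those of [13], use a dimension that grows with the number of evaluations.

(c) Unless $\mathrm{PLS}\subset\mathrm{PPAD}$, Nadler's theorem in the Euclidean plane is computationally harder than Banach's theorem for the general metrics of [3].

(d) The exact exponent in Theorem 3.4 is not determined here; it lies between $1/2$ and $1$. We also do not know whether a polylogarithmic bound like Proposition 3.8 holds in dimension three or higher.

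## 4. Numerical Example

We illustrate how an edge disappears from the values of the mapping. No proof depends on this section.

**Example 4.1.** Let the network consist of a root of length $1/50$, and let $\rho=10^{-8}$. Consider its copy $e$ at $q=(1,0)$ in direction $u=(4/5,3/5)$. For $|b|\le200$, put $x_b=q+u/100-b\rho u^\perp$. Then
$$L_e(x_b)=\{q+(1/100+a\rho)u:\ 2\le a\le6\}.$$
This segment lies in $\bigcup_{q'}M_{q'}(x_b)$ exactly when
$$m(b):=\frac1\rho\min_{y\in L_e(x_b)}\max_{q'}\big(\|x_b-q'\|-\|y-q'\|\big)\ge5.$$

**Solution.** In the basis $(u,u^\perp)$, the vectors from $x_0$ to the hubs $(0,1)$ and $(0,-1)$ are $(-0.21,1.4)$ and $(-1.41,-0.2)$. For the values of $b$ below, one of these two hubs gives the maximum, and the minimum occurs at $a=6$. To first order in $\rho$,
$$m(b)\approx\max\Big\{\frac{1.4b-1.26}{1.4157},\ \frac{-0.2b-8.46}{1.4241}\Big\}.$$

TABLE 1. Visibility of the edge in Example 4.1

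| $b$ | $-200$ | $-100$ | $-50$ | $0$ | $10$ | $200$ |
|---|---|---|---|---|---|---|
| $m(b)$ | $22.1$ | $8.1$ | $1.1$ | $-0.9$ | $9.0$ | $196.9$ |
| edge visible in $Sx_b$ | no | no | yes | yes | no | no |

Near $x_0$, the edge is visible only in a strip of width about $10^{-6}$. Iteration (1.3), started at $x_0$, advances by $2\rho$ per step and reaches the fixed point $q+u/50$ after $500{,}000$ steps. On this straight edge, extrapolation would reach it much sooner. The hidden turns in Theorem 3.4 are what limit the gain from extrapolation.
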